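# TARGETED CONFIDENCE BOUNDS FOR ARBITRARY SEQUENTIAL DESIGNS: WHAT A TRIAL CAN KNOW ABOUT ITS OWN REGRET

Claude

*Autonomous unpublished manuscript*

This article studies the inference of the counterfactual regret of a sequential trial and, more generally, of any sum of bounded functions of the patients' potential rewards. Treatments and rewards take finitely many values, and the randomization probabilities are recorded. The design is otherwise arbitrary: its probabilities may vanish and need not converge. Validity is required in every environment, including those where the potential rewards drift or react to the past.

We build a finite-sample confidence bound from the record of the trial and from forecasts of the rewards. It is valid whatever the forecasts. Our main result is that, when the forecasts are correct, it is nearly optimal for every design. Let its error probability be $\alpha$, and consider any competing bound with error probability $\delta\ge e^{-n}$, even one tailored to the design. The competitor improves on ours by more than 3, on the scale of the total over $n$ patients, with probability at most $(\delta/\alpha)^{1/4}$ times a polylogarithmic factor.

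It follows that this one bound, with suitable randomized forecasts, certifies every high-probability regret guarantee against a finite class of rules, at a polynomial cost in error probability. We also determine, up to constants and at high confidence levels, the worst-case trade-off between a design's regret guarantee and the precision with which it can measure its regret. Up to logarithms, a guarantee of order $\sqrt n$ forces intervals of length $n^{3/4}$ in some environments.

*MSC2020 subject classifications.* Primary 62G15, 62L05; secondary 62D20.

*Key words and phrases.* Bandits, counterfactual regret, efficiency, randomization-based inference, reverse information projection, treatment rule.

## 1. Introduction.

This article is a theoretical contribution to the analysis of adaptive clinical trials and contextual bandits. In such experiments, patients arrive one at a time, each with one potential reward per treatment. A treatment is drawn with probabilities that depend on the data accrued so far, and only the corresponding reward is seen. A treatment rule (TR) maps baseline covariates to treatments. The *counterfactual regret* with respect to a TR is the total reward that these very patients would have received under it, minus the total that they did receive.

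Adaptive designs are justified by their small regret, which is not observed. Chambaz, Zheng and van der Laan [5] proposed to infer it. They obtained an asymptotic, conservative confidence bound on the counterfactual regret with respect to the TR learned by the trial. Their analysis concerns one family of designs, whose randomization probabilities converge and stay bounded away from zero, so that the regret grows linearly. It assumes identically distributed patients, a nonexceptional law and a margin condition.

Two questions arise. Given *any* design, what is the tightest valid statement about its regret? And can a design with nearly minimal regret measure that regret accurately?

For the first question, we exhibit a single confidence bound that is nearly optimal for all designs at once (Theorem 4.1). It uses the randomization probabilities that were actually drawn from, and ignores what the design would have done on other data. Like a targeted minimum loss estimator, it relies on a working model for the rewards, which we call a forecaster. It is valid under misspecification and nearly optimal under correct specification. Optimality is meant among bounds that remain valid when the patients react to the past, and up to a polylogarithmic factor in the error probability. The comparison is made on the realized data, and the bound itself loses only an additive constant. The theorem, stated for finitely many rewards, also covers the total reward of a TR and the total treatment effect.

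For the second question, consider $K$ treatments, a finite class of TRs and a small error probability $e^{-L}$. A design that guarantees regret at most $\rho$ can measure a regret of absolute size $x$ to within order $\sqrt{nKL(1+x/\rho)}$, and in general no better (Theorem 5.3, which gives the range of $\rho$ and $L$).

Inference after adaptive experiments has advanced considerably since [5]. Asymptotically normal estimators of mean rewards are available for identically distributed patients when exploration does not decay too fast [3, 8, 16, 20]. Finite-sample martingale methods allow drifting rewards [11, 19], so the validity of our bound comes as no surprise. Results on optimality have been more limited. They concern independent sampling, as in Hoeffding's theorem on multinomial tests [10] and the analysis of betting intervals in [15], or worst-case risk [18]. We know of no earlier result that identifies a nearly best confidence bound under each adaptive design, without positivity or stability conditions. Trade-offs between regret and the inference of other parameters are studied in [13, 17, 21]. The statistical audit of an algorithm's regret from its transcript is proposed in [9].

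Several of our tools are borrowed. The targeting step is a reverse information projection [7, 12]. The minimax argument of Section 5.2 follows Sandroni [14]. The design of Section 5.3 is a version of Exp4.P [2], which builds on [1]. The main new ingredient is a coupling of many confounded experiments that share one observed history, combined with a stopped interpolation between them.

*Organization.* Section 2 defines the setting and the confidence bound. Section 3 establishes its validity and introduces the coupling. Section 4 contains the main result, comments on its assumptions and an example. Section 5 applies it to regrets and presents the trade-off. Section 6 is a short discussion. All proofs are in the Appendix.

## 2. Targeting a counterfactual total.

### 2.1. *Statistical setting.*

Fix a sample size $n\ge2$, a set $\mathcal A$ of $K\ge2$ treatments, and a finite set of rewards $\mathcal Y$ with $\{0,1\}\subset\mathcal Y\subset[0,1]$. No constant in our theorems depends on the cardinality of $\mathcal Y$. We condition on the baseline covariates $w_1,\ldots,w_n$, which are arbitrary. Dependence on them is carried by the index $i$.

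Patient $i$ has a vector $X_i\in\mathcal Y^{\mathcal A}$ of potential rewards, is assigned treatment $A_i$, and receives $Y_i\equiv X_i(A_i)$. The observed history is $H_i\equiv(A_1,Y_1,\ldots,A_i,Y_i)$. A *design* is any sequence of probability distributions $g_i=g_i(\cdot|H_{i-1})$ on $\mathcal A$. Given a design, an *environment* is any joint law $P$ of $(X_i,A_i)_{i\le n}$ that meets the following assumption.

**A1.** For each $i$, the conditional law of $A_i$ given $X_1,\ldots,X_i$ and $A_1,\ldots,A_{i-1}$ is $g_i(\cdot|H_{i-1})$.

The parameter of interest is a random total.

**A2.** The target is $S\equiv\sum_{i=1}^nh_i(A_i,X_i)$, where each $h_i:\mathcal A\times\mathcal Y^{\mathcal A}\to[-1,1]$ is known and may depend on $H_{i-1}$.

For a TR $r$, the choice $h_i(a,x)=x(r(w_i))-x(a)$ gives the counterfactual regret

$$\mathscr C(r)\equiv\sum_{i=1}^n\big(X_i(r(w_i))-Y_i\big).\tag{2.1}$$

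With two treatments, $h_i(a,x)=x(1)-x(0)$ gives $n$ times the sample average treatment effect.

A function $U'$ of $H_n$, with values in $[-\infty,\infty]$, is a *$\delta$-valid upper bound* on $S$ if $P(S>U')\le\delta$ in every environment. We define $\delta$-valid intervals in the same way. Validity refers to one design, so $U'$ may be constructed with complete knowledge of that design.

A *forecaster* $\nu$ is a sequence of conditional distributions $\nu_i(y|a)>0$ on $\mathcal Y$, each of which may depend on $H_{i-1}$. Let $P_\nu$ be the law of $H_n$ when $A_i$ is drawn from $g_i$ and $Y_i$ from $\nu_i(\cdot|A_i)$. The forecasts are *correct* in an environment if $H_n$ has law $P_\nu$ there. This says nothing about the dependence between the potential rewards of a patient. One such environment draws the coordinates $X_i(a)$ independently from the $\nu_i(\cdot|a)$.

### 2.2. *Targeted confidence bound.*

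The targeting step is carried out patient by patient. It replaces the forecast by a least favorable law of the potential rewards.

**LEMMA 2.1.** *Fix $i$, a history $H_{i-1}$ and $\lambda>0$. There exist a probability distribution $\pi$ on $\mathcal Y^{\mathcal A}$ and a positive function $e$ on $\mathcal A\times\mathcal Y$ such that $f(a,x)\equiv e(a,x(a))\exp(\lambda h_i(a,x))$ satisfies*

$$\sum_ag_i(a)f(a,x)\le1\qquad\text{for all }x,\tag{2.2}$$

$$\sum_{x:\,x(a)=y}\pi(x)f(a,x)=\nu_i(y|a)\qquad\text{for all }y\text{ and all }a\text{ with }g_i(a)>0.\tag{2.3}$$

The pair $(\pi,e)$ is obtained by maximizing a concave function. For the regret (2.1), this reduces to solving one scalar equation; see Section 4.3.

Set $\alpha\in(0,1)$ and

$$q\equiv\lceil\log(1/\alpha)\rceil,\qquad J\equiv1+q\lceil\log_2(Kn^2)\rceil,\qquad\lambda_j\equiv2^{(j-1)/q}/n\quad(1\le j\le J).\tag{2.4}$$

Thus $\lambda_1=1/n$, $\lambda_J\ge Kn$ and $\lambda_j/\lambda_{j-1}\le1+1/q$. Let $\pi_i^j$, $e_i^j$ and $f_i^j$ be given by Lemma 2.1 with $\lambda=\lambda_j$. Introduce the observable quantities

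$$E^j\equiv\prod_{i=1}^ne_i^j(A_i,Y_i),\qquad S^+\equiv\sum_{i=1}^nh_i^+(A_i,Y_i),$$

where $h_i^+(a,y)\equiv\max\{h_i(a,x):x(a)=y\}$. Our confidence bound is

$$U\equiv\min\bigg\{S^+,\ \min_{1\le j\le J}\frac{\log(J/\alpha)-\log E^j}{\lambda_j}\bigg\}.\tag{2.5}$$

Computing $U$ requires $g_i$, $\nu_i$ and $h_i$ only along the realized history. A lower confidence bound is obtained by applying (2.5) to $-S$.

## 3. Validity and change of measure.

**PROPOSITION 3.1.** *Under* A1 *and* A2, *for every design and every forecaster, $U$ is an $\alpha$-valid upper bound on $S$.*

To compare $U$ with other bounds, we complete the observed history in $J$ different ways. Define a law $\mathbb P$ sequentially. At step $i$, draw $A_i$ from $g_i$ and $Y_i$ from $\nu_i(\cdot|A_i)$. Then, independently for each $j$, draw $X_i^j$ from

$$x\mapsto\pi_i^j(x)f_i^j(A_i,x)\,\mathbf 1\{x(A_i)=Y_i\}\big/\nu_i(Y_i|A_i).$$

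This is a probability distribution by (2.3). Let $\mathcal F_i$ be generated by all draws up to step $i$. Under $\mathbb P$, the history $H_n$ has law $P_\nu$, and

$$\mathbb P\big(A_i=a,\ X_i^j=x\,\big|\,\mathcal F_{i-1}\big)=g_i(a)\,\pi_i^j(x)\,f_i^j(a,x).\tag{3.1}$$

Each completion describes a confounded experiment, because the factor $f_i^j$ ties the treatment to the potential rewards. Dividing by these factors restores A1. This remains true if the completion is switched during the trial.

**LEMMA 3.2.** *Let $j_1,\ldots,j_n$ be random indices such that each $j_i$ is $\mathcal F_{i-1}$-measurable. Set*

$$S^*\equiv\sum_{i=1}^nh_i(A_i,X_i^{j_i}),\qquad M^*\equiv\prod_{i=1}^nf_i^{j_i}(A_i,X_i^{j_i}).$$

*Then $\mathbb E(1/M^*)=1$. If $U'$ is $\delta$-valid, then $\mathbb E(\mathbf 1\{S^*>U'\}/M^*)\le\delta$. In particular, for all $z>0$,*

$$\mathbb P(S^*>U',\ M^*\le z)\le z\delta.\tag{3.2}$$

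When all the indices equal $j$, we write $S^j$ and $M^j$. Note that $M^j=E^j\exp(\lambda_jS^j)$.

## 4. Optimality.

### 4.1. *Main result.*

**THEOREM 4.1.** *Suppose that* A1 *and* A2 *are met. Consider any design, any forecaster $\nu$ and any $\delta\ge e^{-n}$. Every $\delta$-valid upper bound $U'$ on $S$ satisfies*

$$P_\nu\big(U>U'+3\big)\le8J^2(\delta/\alpha)^{1/4}.\tag{4.1}$$

Since $J$ is of order $\log(e/\alpha)\log(Kn)$, the right-hand side is small as soon as $\delta$ is below $\alpha$ by a polylogarithmic factor. The competitor $U'$ may exploit both the design and the forecaster, and needs to be valid for that design only. Theorem 4.1 shows that this knowledge is worth at most a polylogarithmic factor in the error probability and three units of total reward.

Here is the idea of the proof. Suppose that $U'$ is well below $U$. The first completion is almost unconfounded, so typically $S^1\le U'$. The last one is almost extreme, so typically $S^J>U'$. Hence $S^{j-1}\le U'<S^j$ for some $j$. The ratio $M^j$ may be far too large for (3.2) to be of use. We therefore follow completion $j$ only until it has gained just enough on completion $j-1$, and then switch. The resulting total exceeds $U'$ but hardly exceeds $U$, and this keeps its likelihood ratio close to $1/\alpha$ or below. By (3.2), such an event is rare.

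### 4.2. *Commenting on the assumptions.*

Assumption A1 says only that the randomization was carried out as recorded. It holds, conditionally on the covariates, when patients are sampled independently as in [5], whether or not their law is exceptional. It also allows time trends, and recruiters who choose patients in view of the current randomization probabilities [4]. In the language of bandits, the adversary is adaptive.

Correct forecasts are needed for (4.1), but not for validity. The effect of incorrect forecasts can be bounded. In an environment $P$, the density of the law of $H_n$ with respect to $P_\nu$ is

$$\Lambda\equiv\prod_{i=1}^n\frac{P(Y_i|A_i,H_{i-1})}{\nu_i(Y_i|A_i)}.$$

Therefore, for every $z\ge1$,

$$P\big(U>U'+3\big)\le8zJ^2(\delta/\alpha)^{1/4}+P(\Lambda>z).\tag{4.2}$$

If one of $m$ candidate forecasters is correct, then their Bayesian mixture has $\Lambda\le m$. If rewards are binary and patients are independent and identically distributed within each of $k$ strata, then Laplace's add-one forecaster has $\Lambda\le(n+1)^{kK}$. In that case no knowledge of the success probabilities is needed, and the loss in error probability is polynomial in $n$.

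### 4.3. *An example.*

Take $S=\mathscr C(r)$ for a fixed TR $r$. Write $r_i\equiv r(w_i)$ and $p_i\equiv g_i(r_i)$, and suppose that $0<p_i<1$. Given $\lambda$, let $c$ be the unique root in $(0,e^{-\lambda})$ of

$$\sum_y\frac{p_i\,\nu_i(y|r_i)}{1-ce^{\lambda y}}=1.\tag{4.3}$$

Under $\pi$, let the coordinates of $x$ be independent, with $x(r_i)$ distributed according to the summands in (4.3) and every other $x(a)$ according to $\nu_i(\cdot|a)$. Set

$$e(r_i,y)=\frac{1-ce^{\lambda y}}{p_i},\qquad e(a,y)=\frac{ce^{\lambda y}}{1-p_i}\quad(a\ne r_i).\tag{4.4}$$

Then (2.2) holds with equality. Moreover, (4.3) gives $\sum_x\pi(x)e^{\lambda x(r_i)}=(1-p_i)/c$, from which (2.3) follows. We use this pair in the present example.

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $\nu_i(\cdot|r_i)$, and define

$$\widehat{\mathscr C}\equiv\sum_{i=1}^n\Big(\mu_i+\frac{\mathbf 1\{A_i=r_i\}}{p_i}(Y_i-\mu_i)-Y_i\Big),\qquad V_n\equiv\sum_{i=1}^n\frac{1-p_i}{p_i}\,\sigma_i^2.$$

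**PROPOSITION 4.2.** *Fix $K$ and $t>0$. Suppose that $t\le p_i\le1-t$ and $\sigma_i^2\ge t$ for all $i$ and all histories. Let $L\equiv\log(1/\alpha)$ satisfy $L/\log\log n\to\infty$ and $L/n\to0$. Then, under $P_\nu$,*

$$U=\widehat{\mathscr C}+(1+o_P(1))\sqrt{2V_nL},$$

*and every $\alpha$-valid upper bound is at least $\widehat{\mathscr C}+(1-o_P(1))\sqrt{2V_nL}$.*

Thus $V_n$ plays the role of an efficiency bound, even if $V_n/n$ does not converge. For comparison, the conservative bound of [5] uses the variance $\sigma_i^2/p_i$ per patient when its working model is correct. The additional factor $1-p_i$ equals $0.1$ for most patients in the simulation study of [5].

## 5. Confidence regions for the regret.

Let $\mathcal R$ be a class of $N$ TRs. We consider the regret $\mathscr C(r_n)$ with respect to a TR $r_n\in\mathcal R$ learned from $H_n$ in an arbitrary way, and the regret with respect to the best TR in hindsight,

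$$\mathscr C^*\equiv\max_{r\in\mathcal R}\mathscr C(r).$$

The counterfactual cumulative pseudo-regret of [5] is $-\mathscr C(r_n)/n$. In Sections 5.1 and 5.2, a TR matters only through $(r(w_1),\ldots,r(w_n))$. For two treatments and a class of VC-dimension $D$, Sauer's lemma therefore allows $N\le(n+1)^D$.

### 5.1. *Confidence bounds for the learned rule and for the best rule.*

Apply (2.5) to $\mathscr C(r)$ and $-\mathscr C(r)$ with error probability $\alpha/2N$, and let $J$ correspond to this error probability. This yields intervals $I(r)=[U^-(r),U^+(r)]$. Set

$$U^*\equiv\max_{r\in\mathcal R}U^+(r),\qquad\varepsilon\equiv16NJ^2(2N\delta/\alpha)^{1/4}.$$

**PROPOSITION 5.1.** *For every design and forecaster, $I(r_n)$ is $\alpha$-valid for $\mathscr C(r_n)$ and $U^*$ is $\alpha$-valid for $\mathscr C^*$. Let $\delta\ge e^{-n}$.*

(i) *If $[U'_-,U'_+]$ is $\delta$-valid for $\mathscr C(r_n)$, then $I(r_n)\subset[U'_--3,\,U'_++3]$ with $P_\nu$-probability at least $1-\varepsilon$.*

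(ii) *If $U'$ is a $\delta$-valid upper bound on $\mathscr C^*$, then $U^*\le U'+3$ with $P_\nu$-probability at least $1-\varepsilon/2$.*

### 5.2. *Certifying a regret guarantee.*

A high-probability regret guarantee is itself a valid upper bound on $\mathscr C^*$. Proposition 5.1 thus applies to it, however it was proved. Moreover, the forecasts can be chosen without knowing the environment.

**PROPOSITION 5.2.** *Suppose that a design satisfies $P(\mathscr C^*>\rho)\le\delta$ in every environment, where $\delta\ge e^{-n}$ and $\rho$ may depend on $H_n$. There is a distribution over forecasters, not depending on the environment, with the following property. If $\nu$ is drawn from it independently of the trial, then in every environment $U^*\le\rho+3$ with probability at least $1-\varepsilon$.*

An auditor who sees only the randomization probabilities, forecasts, treatments and rewards can thus confirm the guarantee without analyzing the design. For guarantees of the usual form $C\sqrt{nK\log(N/\delta)}$, taking $\delta$ to be a large enough fixed power of $\alpha/(N\log(Kn))$ makes $\varepsilon$ small. This costs a constant factor and an iterated logarithm.

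### 5.3. *The trade-off between regret and its measurement.*

We now let the design vary. Say that a design *guarantees* $\rho$ if $P(\mathscr C^*>\rho)\le\alpha$ in every environment.

**THEOREM 5.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $\alpha\le1/(Nn)$, $L\equiv\log(1/\alpha)$ and $C\sqrt{nKL}\le\rho\le n/C$.*

(i) *There exist a design that guarantees $\rho$ and an $\alpha$-valid interval $I$ for $\mathscr C^*$ such that, in every environment, with probability at least $1-\alpha$,*

$$\operatorname{length}(I)\le C\sqrt{nKL\,(1+|\mathscr C^*|/\rho)}.$$

(ii) *Let $\mathcal R$ consist of the $K$ constant TRs. Consider any design that guarantees $\rho$, any $\alpha$-valid interval $I'$ for $\mathscr C^*$, and any $x\in[\rho,n]$. There is an environment with independent rewards and one change point in which, with probability at least $1/2$,*

$$|\mathscr C^*|\le Cx\qquad\text{and}\qquad\operatorname{length}(I')\ge c\sqrt{nKL\,x/\rho}.$$

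Part (ii) applies to every class containing the constant TRs when all covariates coincide. Taking $x=n$ shows that the best worst-case length is of order $n\sqrt{KL/\rho}$. For $\rho$ of order $\sqrt{nKL}$, this is $n^{3/4}(KL)^{1/4}$. A design whose intervals are always shorter than its guarantee must have $\rho$ at least of order $n^{2/3}(KL)^{1/3}$.

Part (i) shows where the difficulty lies. Long intervals are needed only when $\mathscr C^*$ is large and negative, that is, when the trial has outperformed every fixed TR.

## 6. Discussion.

We have constructed a confidence bound for counterfactual totals that is valid under every design and, given correct forecasts, nearly optimal under each of them. We have also found the order of the trade-off between guaranteeing a small regret and measuring it.

The competitors in Theorem 4.1 must be valid in reactive environments, and this cannot be dropped. Suppose that fair coins assign the first $k$ patients to one of two treatments, and that each of these assignments is then repeated on a block of about $n/k$ later patients. If the potential rewards are fixed in advance, Hoeffding's inequality determines the total reward under a constant TR to within order $k+n\sqrt{\log(1/\delta)/k}$. A reactive environment can alter the unobserved blocks at will, so an uncertainty of order $n$ remains.

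Theorem 4.1 does not give exact optimality at a conventional level such as 5%. We have not optimized its constants or its power of $J$, and we do not know the smallest possible loss. For $\mathscr C^*$, design-by-design optimality is proved for upper confidence bounds only; two-sided intervals are treated up to constants in Theorem 5.3. Finally, the forecaster of Proposition 5.2 comes from a minimax theorem, and we have no efficient way to compute it in general.

## APPENDIX: PROOFS

### A.1. *Proofs for Sections 2 and 3.*

PROOF OF LEMMA 2.1. For a probability distribution $\pi$ on $\mathcal Y^{\mathcal A}$, let

$$m_\pi(a,y)\equiv\sum_{x:\,x(a)=y}\pi(x)e^{\lambda h_i(a,x)},\qquad\Phi(\pi)\equiv\sum_{a:\,g_i(a)>0}\ \sum_yg_i(a)\nu_i(y|a)\log m_\pi(a,y).$$

The function $\Phi$ is concave and upper semicontinuous on the simplex, and finite at the uniform distribution. It therefore has a maximizer $\pi$. Since $\nu_i>0$, we have $m_\pi(a,y)>0$ whenever $g_i(a)>0$. For such $a$, set $e(a,y)\equiv\nu_i(y|a)/m_\pi(a,y)$, and set $e(a,y)\equiv1$ otherwise. Then (2.3) holds.

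The derivative of $s\mapsto\Phi((1-s)\pi+s\,\mathrm{Dirac}(x))$ at $s=0$ equals $\sum_ag_i(a)f(a,x)-1$. It is nonpositive, which is (2.2). $\square$

PROOF OF PROPOSITION 3.1. By A1 and (2.2), the product $\prod_if_i^j(A_i,X_i)=E^j\exp(\lambda_jS)$ has mean at most 1 in every environment. By Markov's inequality and a union bound, all $J$ products are at most $J/\alpha$ with probability at least $1-\alpha$. Since $S\le S^+$, we have $S\le U$ on that event. $\square$

PROOF OF LEMMA 3.2. By (3.1), each factor $1/f_i^{j_i}(A_i,X_i^{j_i})$ has conditional mean 1 given $\mathcal F_{i-1}$. Hence $d\mathbb Q\equiv d\mathbb P/M^*$ defines a probability measure. Under $\mathbb Q$, the conditional law of $(A_i,X_i^{j_i})$ given $\mathcal F_{i-1}$ is the product $g_i\otimes\pi_i^{j_i}$.

Set $X_i\equiv X_i^{j_i}$, so that $Y_i=X_i(A_i)$. The law of $(X_i,A_i)_{i\le n}$ under $\mathbb Q$ meets A1. It is thus an environment, and its target is $S^*$. Therefore $\mathbb Q(S^*>U')\le\delta$, which gives the remaining claims. $\square$

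### A.2. *Proof of Theorem 4.1.*

We work under $\mathbb P$. Let

$$\ell\equiv\log(J/\alpha),\qquad\beta\equiv3(J^3\delta/\alpha)^{1/4}.$$

We may assume that $\beta<1$, since (4.1) is trivial otherwise. For $2\le j\le J$, define

$$F_j\equiv\{S^{j-1}\le U'<S^j\}\cap\{U>U'+3\}.$$

Because $U\le S^+$,

$$\{U>U'+3\}\subset\{S^1>U'\}\cup\{S^+-S^J>3\}\cup\bigcup_{j=2}^JF_j.\tag{A.1}$$

*Step 1: the first completion.* In an environment where the forecasts are correct, $E^1\exp(S/n)$ has mean at most 1, and $S\ge-n$. So $E^1$ has mean at most $e$ under $P_\nu$. Since $S^1\le n$, we get $\mathbb EM^1\le e^2$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\mathbb P(S^1>U')\le\big(\mathbb E(\mathbf 1\{S^1>U'\}/M^1)\;\mathbb EM^1\big)^{1/2}\le e\sqrt\delta.$$

*Step 2: the last completion.* Applying (2.2) at a vector that attains $h_i^+(a,y)$ gives

$$g_i(a)\,e_i^J(a,y)\exp(\lambda_Jh_i^+(a,y))\le1.$$

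By (3.1), the conditional mean of $\exp\{\lambda_J(h_i^+(A_i,Y_i)-h_i(A_i,X_i^J))\}$ given $\mathcal F_{i-1}$ is then at most $\sum_{a,x}\pi_i^J(x)=K$. As $\lambda_J\ge Kn$,

$$\mathbb P(S^+-S^J>3)\le K^ne^{-3Kn}\le e^{-n}\le\delta.$$

*Step 3: stopped interpolations.* Fix $j\ge2$, and define

$$D_t\equiv\sum_{i\le t}\big(h_i(A_i,X_i^j)-h_i(A_i,X_i^{j-1})\big),\qquad Z_t\equiv\prod_{i\le t}\frac{f_i^j(A_i,X_i^{j-1})}{f_i^{j-1}(A_i,X_i^{j-1})}.$$

By (3.1) and (2.2), the $i$th factor of $Z_t$ has conditional mean

$$\sum_x\pi_i^{j-1}(x)\sum_ag_i(a)f_i^j(a,x)\le1.$$

So $Z$ is a nonnegative supermartingale with $Z_0=1$. Ville's maximal inequality and $\mathbb E(1/M^{j-1})=1$ show that the event

$$G_j\equiv\Big\{M^{j-1}\ge\beta,\ \max_tZ_t\le1/\beta\Big\}$$

has probability at least $1-2\beta$.

Let $b\equiv1+1/\lambda_j$. For each integer $k\ge1$, let $\tau_k$ be the first $t$ such that $D_t\ge kb$, with $\tau_k=n$ if there is none. Take $j_i=j$ for $i\le\tau_k$ and $j_i=j-1$ afterwards. Lemma 3.2 applies to these indices. Denote the resulting quantities by $S_k^*$ and $M_k^*$.

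The vectors $X_i^j$ and $X_i^{j-1}$ share their coordinate $A_i$, so

$$f_i^j(A_i,X_i^j)=f_i^j(A_i,X_i^{j-1})\exp\big(\lambda_j(D_i-D_{i-1})\big).$$

Consequently,

$$S_k^*=S^{j-1}+D_{\tau_k},\qquad M_k^*=M^{j-1}\,Z_{\tau_k}\exp(\lambda_jD_{\tau_k}).\tag{A.2}$$

*Step 4: one interpolation exceeds $U'$ with a moderate likelihood ratio.* Consider an outcome in $F_j\cap G_j$. Let $k$ be the smallest integer with $kb>U'-S^{j-1}$, and note that $k\ge1$.

If $D$ reaches $kb$, then $kb\le D_{\tau_k}\le kb+2$, because the increments of $D$ are at most 2. If it does not, then $D_{\tau_k}=S^j-S^{j-1}$ lies strictly between $U'-S^{j-1}$ and $kb$. In both cases,

$$U'<S_k^*\le U'+b+2<U+1/\lambda_j.\tag{A.3}$$

Let $u\equiv\ell-\log M^{j-1}$. The definition (2.5) of $U$ and the definition of $G_j$ give

$$0<\lambda_{j-1}(U-S^{j-1})\le u\le\ell+\log(1/\beta).\tag{A.4}$$

By (A.3) and (A.4), $\lambda_jD_{\tau_k}\le(1+1/q)u+1$. Inserting this in (A.2) yields

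$$\log M_k^*\le\ell+\log(1/\beta)+u/q+1\le(1+1/q)\ell+2\log(1/\beta)+1.$$

Since $\alpha^{-1/q}\le e$ and $J^{1/q}\le J$, we obtain

$$M_k^*\le z\equiv\frac{e^2J^2}{\alpha\beta^2}.$$

It remains to bound $k$. We have $(k-1)/\lambda_j\le(k-1)b\le U-S^{j-1}$, so (A.4) gives $k\le1+2u$. Now $\ell\le2J-2$ and $\log(1/\beta)\le1/\beta-1$. Hence $k\le4J/\beta$.

*Step 5: conclusion.* By Step 4, $F_j\cap G_j$ is contained in the union over $1\le k\le4J/\beta$ of the events $\{S_k^*>U',\,M_k^*\le z\}$. By (3.2),

$$\mathbb P(F_j)\le2\beta+\frac{4e^2J^3\delta}{\alpha\beta^3}\le\Big(2+\frac{30}{81}\Big)\beta\le8J(\delta/\alpha)^{1/4}.$$

The bounds of Steps 1 and 2 add up to at most $4\delta^{1/4}\le8J(\delta/\alpha)^{1/4}$. Summing in (A.1) proves (4.1). $\square$

### A.3. *Proof of Proposition 4.2.*

Constants depend only on $t$. Note that $V_n$ is of order $n$, that $\log J=o(L)$, and that $\lambda_j/\lambda_{j-1}\to1$. We use only those $\lambda_j$ of order $\sqrt{L/n}$, which tend to zero.

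Let

$$\phi_i(a,y)\equiv\mu_i+\mathbf 1\{a=r_i\}(y-\mu_i)/p_i-y,\qquad v_i\equiv(1-p_i)\sigma_i^2/p_i.$$

By the implicit function theorem, the root $c$ of (4.3) is a smooth function of $\lambda$ near 0, with uniformly bounded derivatives up to order three. It satisfies $c(0)=1-p_i$ and $c'(0)=-(1-p_i)\mu_i$. Hence (4.4) gives

$$\log e(a,y)=-\lambda\phi_i(a,y)+\lambda^2b_i(a,y)/2+O(\lambda^3)$$

for a bounded function $b_i$. Put

$$\xi_i(a,x)\equiv h_i(a,x)-\phi_i(a,x(a))=(x(r_i)-\mu_i)\big(1-\mathbf 1\{a=r_i\}/p_i\big).$$

Since (2.2) is an equality for all $\lambda$, its second-order term vanishes:

$$\sum_ag_i(a)\big(b_i(a,x(a))+\xi_i(a,x)^2\big)=0.$$

Averaging over $x$ with marginals $\nu_i(\cdot|a)$ shows that $b_i(A_i,Y_i)$ has conditional mean $-v_i$ under $P_\nu$. Therefore, uniformly in the relevant $j$,

$$\log E^j=-\lambda_j\widehat{\mathscr C}-(1+o_P(1))\lambda_j^2V_n/2.\tag{A.5}$$

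Choosing $\lambda_j\sim\sqrt{2L/V_n}$ in (2.5) gives the required upper bound on $U$.

For the lower bound, we work under $\mathbb P$. We have $f_i^j=1+\lambda_j\xi_i+O(\lambda_j^2)$ and $\sum_ag_i(a)\xi_i(a,x)=0$. The marginal of $x(r_i)$ under $\pi_i^j$ is $(1+O(\lambda_j))\nu_i(\cdot|r_i)$. By (3.1), $\xi_i(A_i,X_i^j)$ thus has conditional mean $\lambda_jv_i+O(\lambda_j^2)$. Azuma's inequality and a union bound over $j$ give, uniformly,

$$S^j=\widehat{\mathscr C}+\lambda_jV_n+O(n\lambda_j^2)+O_P(\sqrt{n\log J}).\tag{A.6}$$

Fix $\eta\in(0,1)$ and let $U'$ be $\alpha$-valid. By (3.2), outside an event of probability $Je^{-\eta L}=o(1)$, we have $U'\ge S^j$ for every $j$ with $\log M^j\le(1-\eta)L$. Choose $\lambda_j\sim(1-\eta)\sqrt{2L/V_n}$. By (A.5) and (A.6),

$$\log M^j=(1-\eta)^2L+o_P(L),\qquad S^j=\widehat{\mathscr C}+(1-\eta+o_P(1))\sqrt{2V_nL}.$$

As $\eta$ is arbitrary, the lower bound follows. It applies in particular to $U'=U$. $\square$

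### A.4. *Proofs of Propositions 5.1 and 5.2.*

PROOF OF PROPOSITION 5.1. By Proposition 3.1, the $2N$ one-sided bounds hold simultaneously with probability at least $1-\alpha$. This gives validity.

For (i), fix $r$. The statistic equal to $U'_+$ if $r_n=r$, and to $+\infty$ otherwise, is a $\delta$-valid upper bound on $\mathscr C(r)$. The same construction with $-U'_-$ applies to $-\mathscr C(r)$. Apply Theorem 4.1 to these $2N$ bounds and add up the probabilities.

For (ii), $U'$ is a $\delta$-valid upper bound on each $\mathscr C(r)$, so $N$ applications suffice. $\square$

PROOF OF PROPOSITION 5.2. Assumption A1 is a finite system of linear constraints on $P$, so the environments form a compact convex set. Each forecaster $\nu$ determines a set of histories $B_\nu\equiv\{U^*>\rho+3\}$. There are finitely many such sets.

Given an environment $P$, mix the conditional laws $P(Y_i\in\cdot\,|A_i,H_{i-1})$ with a small enough multiple of the uniform distribution, defining them arbitrarily on null events. This yields a forecaster with $\Lambda\le2$. By Proposition 5.1(ii),

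$$P(B_\nu)\le2P_\nu(B_\nu)\le\varepsilon.$$

Hence $\max_P\min_\nu P(B_\nu)\le\varepsilon$. By von Neumann's minimax theorem, there is a distribution over forecasters under which the mean of $P(B_\nu)$ is at most $\varepsilon$ for every $P$. $\square$

### A.5. *Proof of Theorem 5.3.*

Write $T(r)\equiv\sum_iX_i(r(w_i))$ and $G\equiv\sum_iY_i$, so that $\mathscr C(r)=T(r)-G$. Taking $C$ large ensures that $n$ and $L\ge\log n$ are large.

PROOF OF (i). Let $\rho_1\equiv\rho/24$, $\beta\equiv\rho_1/(nK)$ and $\gamma\equiv K\beta\le1/2$. For $C\ge24$, we have

$$\log N\le L\le L/\beta\le\sqrt{nKL}\le\rho_1.$$

Define recursively

$$\omega_i(r)\propto\exp\Big(\frac\beta2\sum_{s<i}z_s(r)\Big),\qquad g_i(a)\equiv(1-\gamma)\sum_{r:\,r(w_i)=a}\omega_i(r)+\beta,$$

$$z_i(r)\equiv\frac{Y_i\mathbf 1\{A_i=r(w_i)\}+\beta}{g_i(r(w_i))},$$

where the weights $\omega_i$ sum to one. Write $\sum_iz_i(r)=\widehat T(r)+\beta V(r)$, with $V(r)\equiv\sum_i1/g_i(r(w_i))$.

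We have $\beta z_i(r)/2\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Comparing the final unnormalized weight of $r$ with the total weight gives

$$\widehat T(r)+\beta V(r)\le\frac{2\log N}\beta+\sum_i\sum_{r'}\omega_i(r')\Big(z_i(r')+\frac\beta2z_i(r')^2\Big).$$

The total weight of the TRs that recommend $a$ is at most $g_i(a)/(1-\gamma)$. It follows that the inner sum is at most $Y_i+4\gamma+2\beta/g_i(A_i)+2\gamma$.

The variables $\beta/g_i(A_i)$ lie in $[0,1]$ and have conditional mean $\gamma$. By Chernoff's bound, their sum is at most $2\rho_1+3L$ except with probability $e^{-3L}$. In that case,

$$\widehat T(r)+\beta V(r)\le G+18\rho_1\qquad\text{for all }r.\tag{A.7}$$

The difference $\widehat T(r)-T(r)$ is a sum of martingale increments bounded by $1/\beta$, with conditional variances at most $1/g_i(r(w_i))$. The same exponential inequality shows that, except with probability $2Nne^{-3L}$,

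$$|\widehat T(r)-T(r)|\le d(r)\equiv\min_{\lambda\in\{\beta2^{-k}:\,0\le k<n\}}\big(\lambda V(r)+3L/\lambda\big)\qquad\text{for all }r.\tag{A.8}$$

Both displays hold with probability at least $1-\alpha$, and we work on that event. Taking $\lambda=\beta/2$ in (A.8) and using (A.7) gives

$$\mathscr C(r)+\beta V(r)/2\le24\rho_1=\rho.$$

So the design guarantees $\rho$, and $V(r)\le48nK(\rho-\mathscr C(r))/\rho$.

Let $\kappa\equiv nKL/\rho$. Since $V(r)\le n/\beta$, optimizing over the grid in (A.8) yields

$$d(r)\le3\sqrt{3LV(r)}+6L/\beta\le42\sqrt{\kappa(2\rho-\mathscr C(r))}.$$

Define

$$I\equiv\Big[\max_r\big(\widehat T(r)-d(r)\big)-G,\ \ \max_r\big(\widehat T(r)+d(r)\big)-G\Big].$$

This interval contains $\mathscr C^*$. Its lower endpoint is at least $\mathscr C^*-84\sqrt{\kappa(2\rho-\mathscr C^*)}$. Writing $u=\mathscr C^*-\mathscr C(r)\ge0$, its upper endpoint is at most

$$\mathscr C^*+84\sqrt{\kappa(2\rho-\mathscr C^*)}+\sup_{u\ge0}\big(84\sqrt{\kappa u}-u\big).$$

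The supremum equals $42^2\kappa$, and $\kappa\le\sqrt{nKL}$. The bound on the length follows. $\square$

PROOF OF (ii). Let $B$ be a large absolute constant. After changing $x$ by a bounded factor, we may assume that $B\rho\le x\le n/16$. Set $\Delta\equiv x/n$ and $n_1\equiv\lfloor n/2\rfloor$. In the three environments below, all potential rewards are independent Bernoulli variables.

Under $P_*$, one treatment $a_0$ has mean $1/2$ and the others have mean $1/2-\Delta$. The mean of $\mathscr C^*$ is at most $\rho+n\alpha\le2\rho$. It is also at least $\Delta$ times the expected number of patients not assigned $a_0$. So some $a\ne a_0$ is assigned, in expectation, to at most

$$m\equiv\frac{4\rho n}{xK}$$

of the first $n_1$ patients.

Let $P_0$ agree with $P_*$, except that $a$ has mean $1/2+2\Delta$ after time $n_1$. Let $P_1$ agree with $P_0$, except that $a$ has mean $1/2-\Delta+\zeta$ up to time $n_1$, where

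$$\zeta\equiv\tfrac1{10}\sqrt{L/m}\le\tfrac1{16}.$$

By the chain rule, the Kullback–Leibler divergence from the law of $H_n$ under $P_0$ to its law under $P_1$ is at most $5m\zeta^2=L/20$.

Let $s\equiv\zeta n_1/4$, and let $\theta$ be the expected total reward of $a$ under $P_0$. The largest expected total is $\theta$ under $P_0$ and $\theta+4s$ under $P_1$. For $B$ large, $2s^2/n\ge3L$. Let $T^*\equiv\max_rT(r)=\mathscr C^*+G$. By Hoeffding's inequality and a union bound over the treatments,

$$P_0(|T^*-\theta|>s)\le\alpha,\qquad P_1(T^*<\theta+3s)\le\alpha.$$

Let $F$ be the event that $I'$ has length less than $2s$ and that $I'+G$ meets $[\theta-s,\theta+s]$. It depends only on $H_n$. On $F$, the interval $I'+G$ lies below $\theta+3s$. Validity therefore gives $P_1(F)\le2\alpha$. The data-processing inequality (see, for example, [6]) yields

$$P_0(F)\log\frac1{2\alpha}\le\frac L{20}+\log2.$$

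Hence $P_0(F)\le1/8$ for $L$ large. By validity under $P_0$,

$$P_0\big(\operatorname{length}(I')<2s\big)\le1/8+2\alpha\le1/4.$$

Moreover, $2s\ge\zeta n/6=\sqrt{nKLx/\rho}/120$.

Finally, all means under $P_0$ are within $2\Delta$ of $1/2$. By Chebyshev's inequality for martingales, $|G-n/2|\le2x+2\sqrt n$ with probability at least $15/16$. Also, $|T^*-n/2|\le2x+s$ with probability at least $1-\alpha$. Since $s\le x$ and $\sqrt n\le x$, these two events imply $|\mathscr C^*|\le7x$. Both conclusions of (ii) thus hold together with $P_0$-probability at least $1/2$. $\square$
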